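# Local Learning Cannot Be Accelerated Uniformly in Depth: Minimax Rates for Linearized Residual Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-greedy local learning trains all modules of a network at once, so each module solves a problem whose input keeps moving. Successive gradient reconciliation (SGR; Yang et al., 2024) addresses the resulting conflicts with a regularizer. We determine how fast any such method can be in a linearized residual network with squared loss. The network has $L$ modules of condition number at most $\kappa$, they are accessed by forward and backward passes, and exact layer-wise training fits the data. If each module repeats its forward pass after updating, the optimal relative residual after $T$ sweeps, in the worst case over depth and dimension, lies between $\rho^T/(1+\rho^T)$ and $\rho^T(1+\rho^T)$, where $\rho=(\kappa-1)/(\kappa+1)$. This is the rate of tuned gradient descent on one module, so no gradient-isolated algorithm is accelerated at every depth. Without the repeated pass, reaching residual $\varepsilon\le1/3$ takes $\Theta(\sqrt{\kappa\ell(L+\ell)})$ sweeps, where $\ell=\ln(1/\varepsilon)$ and $\kappa,L\ge2$. Both lower bounds allow randomization and arbitrary forward messages, and explicit local rules match both.

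## 1 Introduction

Back-propagation (BP) makes every layer wait for an error signal from the output and store its activations until that signal arrives. Local learning avoids both costs by giving each module its own loss and blocking gradients between modules. Many practical methods are non-greedy, updating every module in every iteration (Belilovsky et al., 2020; Wang et al., 2021).

Yang et al. (2024) observed that these simultaneous updates can conflict, and that the conflict grows with depth. They proved a two-layer convergence bound with an unaccelerated linear rate and a gradient-mismatch term, and proposed SGR to reduce the mismatch. Their theorem evaluates the second layer's gradient *after* the first layer has been updated. Their algorithm instead passes on the output computed *before* the update. They call the first option "reforward" and test it only as a baseline.

In this paper, we ask how far their guarantee can be improved in deep networks. Can momentum or a better regularizer accelerate it? Can reconciliation replace the repeated forward pass? We work in a setting favorable to SGR: the first-order model, with squared loss, of a network that starts exactly reconciled. Here $\kappa$ bounds the condition number of each module, and we assume that exact layer-wise training fits the data.

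A single module can be trained in $O(\sqrt\kappa\,\ell)$ steps, and one might expect a stack of them to keep this rate. We show that it does not. Our contributions in this model are as follows:

- With reforwarding, we find the depth-uniform minimax error up to a factor that tends to one as $T\to\infty$. It is $\rho^T$, so order $\kappa\ell$ sweeps are needed for $\kappa\ge2$. A short filter on the weights attains it.
- Without reforwarding, we show that the minimax number of sweeps is $\Theta(\sqrt{\kappa\ell(L+\ell)})$. No reconciliation scheme removes the dependence on depth.
- We show that constant-step gradient descent without reforwarding can pass through residuals exponentially large in depth, with or without the unnormalized SGR penalty.

## 2 Related Work

**Local learning.** Belilovsky et al. (2020) prove convergence of non-greedy training assuming that the drift of each module's input is summable. Wu et al. (2026) prove linear convergence of Forward-Forward to an error plateau, with step sizes of order $1/L$. These results and that of Yang et al. (2024) are upper bounds for particular algorithms. Zihan et al. (2026) give conditions under which local and global updates coincide in linear networks. We know of no earlier minimax rate for non-greedy local learning.

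**Oracle lower bounds.** The $\sqrt\kappa\,\ell$ complexity of one quadratic is classical (Nemirovski & Yudin, 1983). Dereziński et al. (2026) prove an $\Omega(\kappa\ell)$ bound for general linear systems. In our problem, every block is a least-squares problem that can be accelerated on its own. Sun & Ye (2021) bound cyclic coordinate descent from below, which concerns one algorithm on a shared objective. Our reduction to subspaces follows the idea of the block Krylov reduction of Chewi et al. (2023).

**Tools from other areas.** Turning a vector by many projections is the Zeno effect (Aharonov & Vardi, 1980). Our gate is an equality case of Wielandt's inequality (Horn & Johnson, 2013). The averaging weights in Section 3.2 come from optimal recovery of analytic functions (Osipenko, 2000). Section 3.3 uses the approximate degree of OR (Buhrman et al., 1999), in a way related to Borwein et al. (1999). The growth in Section 3.4 is a form of string instability (Seiler et al., 2004).

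## 3 Method

Section 3.1 defines the model and states the two main theorems. Sections 3.2 and 3.3 give the optimal rules and outline the lower bounds. Section 3.4 examines ordinary gradient descent and SGR.

### 3.1 Theoretical Result

Stack the prediction errors of head $k$ on the training set into a vector $r_k\in\mathbb R^n$. We consider

$$r_k=r_{k-1}+\Phi_k\theta_k,\qquad \mathcal L_k=\tfrac12\|r_k\|^2,\qquad k=1,\dots,L, \tag{1}$$

with $\|r_0\|=1$. This is exact for a residual network in which block $k$ adds a trainable readout of fixed features to the prediction.

It is also the first-order expansion of a general network with fixed linear heads $M_k$, around parameters where the heads agree and the module Jacobians satisfy $M_kJ_k=M_{k-1}$. At such parameters the SGR loss vanishes for all labels.

Let $H_k=\Phi_k\Phi_k^\top$, and let $P_k$ be the orthogonal projection onto its range. Minimizing the local losses one after another gives the residual

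$$r_L^*=(I-P_L)\cdots(I-P_1)r_0 .$$

**Assumption 3.1.** The nonzero eigenvalues of every $H_k$ lie in $[1/\kappa,1]$, and $r_L^*=0$.

The second condition removes any gap between the layer-wise solution and the global optimum, so only speed is at issue. Since $\mathcal L_L$ is a convex quadratic, it satisfies PL and Lipschitz conditions of the kind assumed by Yang et al., with layer-wise Lipschitz constants at most 1.

**Algorithms.** Module $k$ accesses $\Phi_k$ through *forward calls* $\theta\mapsto\Phi_k\theta$ and *backward calls* $v\mapsto\Phi_k^\top v$. A *local algorithm* chooses the queries and the final output $\theta_k$ of module $k$ as arbitrary functions of $r_0$, the problem parameters, shared randomness, and the answers received so far by modules $1,\dots,k$. A sweep visits modules $1,\dots,L$ in order.

- In a *plain sweep*, each module makes a forward call and then a backward call.
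- In a *reforward sweep*, each module makes a forward call, a backward call, and a second forward call.

In model (1), the SGR penalty is $\|r_k-r_{k-1}\|^2$. The gradient of any penalty that depends on $(r_{k-1},r_k)$ has the form $\Phi_k^\top v$, so it fits into the same backward call. The class therefore contains SGR and its normalized version, with momentum, Adam, mini-batches or any schedule.

For $T$ plain or reforward sweeps, define

$$\mathcal E^{\rm pl}(L,\kappa,T),\ \mathcal E^{\rm re}(L,\kappa,T)=\inf_{\text{local algorithms}}\ \sup_{\text{instances}}\ \big(\mathbb E\|r_L\|^2\big)^{1/2}.$$

The supremum is over instances of all finite dimensions that satisfy Assumption 3.1.

**Theorem 3.2 (Reforward sweeps).** *Let $\kappa>1$, $T\ge1$ and $\rho=\frac{\kappa-1}{\kappa+1}$. Then*

$$\frac{\rho^T}{1+\rho^T}\ \le\ \sup_L\mathcal E^{\rm re}(L,\kappa,T)\ \le\ \rho^T(1+\rho^T). \tag{2}$$

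*Moreover, there is an absolute constant $C$ such that, for $0<\delta<\rho$ and $L\ge CT\kappa^2\delta^{-1}\ln^2(2/\delta)$,*

$$\mathcal E^{\rm re}(L,\kappa,T)\ge\frac{(\rho-\delta)^T}{1+(\rho-\delta)^T}. \tag{3}$$

For $\kappa\ge4$, taking $\delta=1/\kappa$ shows that depth $O(T\kappa^3\ln^2\kappa)$ already forces error at least $\frac12(1-3/\kappa)^T$.

**Theorem 3.3 (Plain sweeps).** *Let $\kappa\ge2$, $L\ge2$, $0<\varepsilon\le1/3$ and $\ell=\ln(1/\varepsilon)$. Up to absolute constant factors, the least $T$ with $\mathcal E^{\rm pl}(L,\kappa,T)\le\varepsilon$ is*

$$\sqrt{\kappa\,\ell\,(L+\ell)}.$$

Consider an extension of the theorem of Yang et al. that covers model (1), with a rate depending only on the conditioning of the modules. By Theorem 3.3, it must keep the repeated forward pass. By Theorem 3.2, its rate must remain unaccelerated. At fixed depth, Theorem 3.3 does give order $\sqrt\kappa$, so the loss of acceleration is caused by depth.

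### 3.2 Filtered Reforwarding

The upper bound in (2) is attained by the following rule. Set $\eta=1+\rho$, and let all weights with negative time index be zero. In sweep $t=0,\dots,T-1$, module $k$ receives $r_{k-1}^{(t)}$ and computes

$$
\begin{aligned}
\theta_k^{(t)}&=\theta_k^{(t-1)}-\eta\,\Phi_k^\top\big(r_{k-1}^{(t)}+\Phi_k\theta_k^{(t-1)}\big),\\
\tilde\theta_k^{(t)}&=\theta_k^{(t)}+\rho^2\big(\tilde\theta_k^{(t-1)}-\theta_k^{(t-2)}\big),\\
r_k^{(t)}&=r_{k-1}^{(t)}+\Phi_k\tilde\theta_k^{(t)} .
\end{aligned}\tag{4}
$$

It outputs the moving average

$$\bar\theta_k=(1-\rho^2)\sum_{t<T}\rho^{2(T-1-t)}\tilde\theta_k^{(t)}.$$

The first line of (4) is ordinary gradient descent. The second filters the weights used in the repeated pass, so that no module amplifies the transient it receives. The rule does not depend on $L$ or $k$.

For the lower bound, we build a stack of modules whose layer-wise solution carries the residual from a direction $e$ to an orthogonal direction $e'$. One sweep through the stack reveals nothing about $e'$, yet almost a fraction $\rho$ of the residual arrives there. We chain $T$ such stacks and add a last module that can finish the job only if the residual has crossed all of them.

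### 3.3 Plain-Sweep Training

The optimal rule for plain sweeps works in rounds of $O(\sqrt\kappa)$ sweeps. During a round, each module freezes its input and takes gradient steps of Chebyshev type on its own loss. After $O(\sqrt{\ell(L+\ell)})$ rounds, each module outputs a fixed affine combination of its past weights.

The combination is taken from a low-degree approximation of the OR function. The lower bound comes from the same function: a fast algorithm would yield such an approximation on about $\kappa L$ bits.

### 3.4 Justification

The distinction between the two kinds of sweep already matters for gradient descent.

**Proposition 3.4.** *Start from zero weights.*

*(a) Let $n=1$ and $r_0=\Phi_1=\dots=\Phi_L=1$. Use plain sweeps of gradient descent with step $\eta$, adding $\lambda\|r_k-r_{k-1}\|^2$ to the loss of each module $k\ge2$. If $\lambda\ge0$ and $0<\eta(1+2\lambda)<2$, then*
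$$\sup_t|r_L^{(t)}|\ge\tfrac13(1+\eta/3)^L.$$

*(b) Under Assumption 3.1, $T$ reforward sweeps of gradient descent with step 1 and no penalty give, at every depth,*
$$\|r_L\|\le\sqrt{2\kappa+1}\,\big(1+\tfrac1{2\kappa}\big)^{-T}.$$

In (a), every module is stable on its own, but all of them correct the same error at the same time. Part (b) concerns the iteration analyzed by Yang et al., extended to $L$ modules. For $\kappa\ge2$, its exponent is within a constant factor of the optimum in (2).

## 4 Conclusion

We determined two minimax rates for non-greedy local learning in linearized residual networks with squared loss. With reforwarding, the best depth-uniform rate is exactly $(\kappa-1)/(\kappa+1)$ per sweep. Without it, the number of sweeps at fixed accuracy grows as $\sqrt{\kappa L}$. No regularizer or forward message improves either rate in this model.

## References

- Aharonov, Y. and Vardi, M. Meaning of an individual "Feynman path". *Phys. Rev. D*, 21, 1980.
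- Belilovsky, E., Eickenberg, M., and Oyallon, E. Decoupled greedy learning of CNNs. *ICML*, 2020.
- Borwein, P., Erdélyi, T., and Kós, G. Littlewood-type problems on [0,1]. *Proc. London Math. Soc.*, 79, 1999.
- Buhrman, H., Cleve, R., de Wolf, R., and Zalka, C. Bounds for small-error and zero-error quantum algorithms. *FOCS*, 1999.
- Chewi, S., de Dios Pont, J., Li, J., Lu, C., and Narayanan, S. Query lower bounds for log-concave sampling. *FOCS*, 2023.
- de Wolf, R. A note on quantum algorithms and the minimal degree of ε-error polynomials for symmetric functions. *Quantum Inf. Comput.*, 8, 2008.
- Dereziński, M., Epperly, E. N., and Meyer, R. A. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
- Horn, R. A. and Johnson, C. R. *Matrix Analysis*, 2nd ed. Cambridge, 2013.
- Nemirovski, A. and Yudin, D. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
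- Osipenko, K. Yu. *Optimal Recovery of Analytic Functions*. Nova Science, 2000.
- Seiler, P., Pant, A., and Hedrick, K. Disturbance propagation in vehicle strings. *IEEE Trans. Autom. Control*, 49, 2004.
- Sun, R. and Ye, Y. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. *Math. Program.*, 185, 2021.
- Wang, Y., Ni, Z., Song, S., Yang, L., and Huang, G. Revisiting locally supervised learning: an alternative to end-to-end training. *ICLR*, 2021.
- Wu, Z., Liu, H., and Chen, T. The price of locality: Why Forward-Forward underperforms backpropagation? arXiv:2609.33240, 2026.
- Yang, Y., Li, X., Alfarra, M., Hammoud, H., Bibi, A., Torr, P., and Ghanem, B. Towards interpretable deep local learning with successive gradient reconciliation. *ICML*, 2024.
- Zihan, W. S., Delrocq, A., Gerstner, W., and Bellec, G. Can local learning match self-supervised backpropagation? arXiv:2601.21683, 2026.

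## A Proof of Theorem 3.2

We state two lemmas, prove them, and then prove the theorem. For a sequence $x^{(t)}$, write $\hat x(w)=\sum_{t\ge0}x^{(t)}w^t$.

**Lemma A.1 (Reduction to subspaces).** *Fix an instance satisfying Assumption 3.1 and a schedule of $T$ sweeps of either kind. Start from $V_0=\operatorname{span}(r_0)$ and $V_k=\{0\}$ for $1\le k<L$. Process the calls of modules $k<L$ in order:*

- *a backward call replaces $V_k$ by $V_k+\Phi_k^\top V_0$;*
- *a forward call replaces $V_0$ by $V_0+\Phi_kV_k$.*

*At the end, put $W=\sum_{k<L}\Phi_kV_k+\operatorname{ran}\Phi_L$. Then the minimax error of this schedule is at least $\operatorname{dist}(r_0,W)$.*

**Lemma A.2 (One stage).** *Let $0<\delta<\rho$. There are orthonormal vectors $e,e',z_{-m},\dots,z_m$ and a list of $O(\kappa^2\delta^{-1}\ln^2(2/\delta))$ positive semidefinite matrices on their span, with nonzero eigenvalues in $[1/\kappa,1]$, such that:*

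*(a) applying $I-P$ for each matrix in order, where $P$ projects onto its range, maps $e$ to $\sigma e'$ with $\sigma\ge\rho-\delta$;*

*(b) starting from $V=\operatorname{span}(e)$ and replacing $V$ by $V+HV$ for each matrix $H$ in order leaves $V\perp e'$.*

**Proof of Lemma A.1.** Let $\mathcal H_0=\mathbb R^n$, let $\mathcal H_k$ be the parameter space of module $k$, and let $d$ bound their dimensions. Fix a large $N$ and a unit vector $\xi\in\mathbb R^N$. Draw independent Haar orthogonal maps $U_j$ on $\mathcal H_j\otimes\mathbb R^N$, and give the algorithm

$$\tilde\Phi_k=U_0(\Phi_k\otimes I)U_k^\top,\qquad \tilde r_0=U_0(r_0\otimes\xi).$$

This instance satisfies Assumption 3.1. Fix the algorithm's random seed. By locality, modules $k<L$ never use an answer of module $L$. Treat their outputs as further, unanswered queries, and let $K$ be the total number of their queries.

We maintain a subspace $E\subset\mathbb R^N$, initially zero, and reveal each $U_j$ with $j<L$ on

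$$R_j=V_j\otimes\mathbb R^N+\mathcal H_j\otimes E,\qquad\text{so that}\qquad R_j^\perp=V_j^\perp\otimes E^\perp .$$

We keep two invariants. The revealed data determine $\tilde r_0$ and all past queries and answers. Given these data, the $U_j$ are independent and uniform subject to their revealed restrictions. Both hold initially.

The next query $v$, in space $j$, is determined by the revealed data. Hence the component $z$ of $U_j^\top v$ in $R_j^\perp$ is uniform on a sphere, possibly of radius zero. Reveal $z$, and write $z=\sum_ia_i\otimes y_i$ with $(a_i)$ an orthonormal basis of $V_j^\perp$. Add the $y_i$ to $E$, so that now $U_j^\top v\in R_j$.

Next update the $V$'s by the stated rule, and reveal the $U$'s on the enlarged $R$'s. For a backward call we now have $(\Phi_k^\top\otimes I)R_0\subset R_k$, and for a forward call $(\Phi_k\otimes I)R_k\subset R_0$. So the answer is determined. Invariance of Haar measure preserves the second invariant.

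The subspace added to $E$ has dimension at most $d$, and its conditional law is invariant under the orthogonal group of $E^\perp$. Each query therefore increases $\mathbb E\|\Pi_E\xi\|^2$ by at most $d/(N-Kd)$, where $\Pi$ denotes orthogonal projection.

At the end, $U_0^\top\sum_{k\le L}\tilde\Phi_k\theta_k$ lies in $W\otimes\mathbb R^N+\mathcal H_0\otimes E$, whatever $\theta_L$ is. Projecting $U_0^\top\tilde r_L$ onto $W^\perp\otimes E^\perp$ leaves $\Pi_{W^\perp}r_0\otimes\Pi_{E^\perp}\xi$. Thus

$$\mathbb E\|\tilde r_L\|^2\ge\operatorname{dist}(r_0,W)^2\Big(1-\frac{Kd}{N-Kd}\Big).$$

Average over the seed, choose the worst rotations, and let $N\to\infty$. ∎

**Proof of Lemma A.2.**

*Turning chains.* Let $x,x'$ be unit vectors at an angle $\vartheta\in(0,\pi/2]$, and let $x_1,\dots,x_J=x'$ divide the arc from $x$ to $x'$ equally. Take the $J$ rank-one projections onto the lines in $\operatorname{span}(x,x')$ orthogonal to $x_1,\dots,x_J$. The product of their complements fixes the orthogonal complement of this plane and maps $x$ to $\cos^J(\vartheta/J)\,x'$. The factor is at least $1-2/J$. We call this list a *chain from $x$ to $x'$*.

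*Gates.* For integers $j$, define $\phi_j\in(0,\pi/2)$ by $\tan\phi_j=\rho^{-j}$. For $|j|\le m$, let

$$v_j=\cos\phi_j\,e+\beta_jz_j+\sin\phi_{j-1}\,e',\qquad \beta_j=\sqrt{\sin^2\phi_j-\sin^2\phi_{j-1}}>0 .$$

This is a unit vector. Let $P$ project onto its orthogonal complement in $\operatorname{span}(e,z_j,e')$, and put $a=Pe/\|Pe\|$ and $b=Pe'/\|Pe'\|$. Then

$$\langle a,b\rangle=-\frac{\cos\phi_j\sin\phi_{j-1}}{\sin\phi_j\cos\phi_{j-1}}=-\rho .$$

The *gate* $G_j$ has eigenvalue $1$ on $a+b$, eigenvalue $1/\kappa$ on $a-b$, and is zero on their orthogonal complement. Its range projection is $P$, and

$$4\langle a,G_jb\rangle=2(1-\rho)-2(1+\rho)/\kappa=0 .$$

Consequently $G_je\in\operatorname{span}(e,z_j)$.

*The list.* For $j=-m,\dots,m$ in turn, take group $j$, which consists of:

1. a chain from $e'$ to $(\beta_jz_j+\sin\phi_{j-1}e')/\sin\phi_j$;
2. the gate $G_j$;
3. a chain from $(\cos\phi_je+\beta_jz_j)/\cos\phi_{j-1}$ to $e$.

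End the list with the projection onto $\operatorname{span}(e,z_{-m},\dots,z_m)$.

*Part (b).* Before group $j$, assume inductively that $V\subset\operatorname{span}(e,z_i:i<j)$. The first chain acts in $\operatorname{span}(z_j,e')$, so its matrices annihilate $V$. The gate adds at most $G_je\in\operatorname{span}(e,z_j)$. The second chain has its ranges in $\operatorname{span}(e,z_j)$. This completes the induction, and the final projection adds no $e'$ component either.

*Part (a).* First suppose that the chains turn without loss. Put $c_j=\cos\phi_j$ and $u_j=c_je+\sin\phi_j\,e'$.

Take $x\in\operatorname{span}(e,e')$. After the first chain, its inner product with $v_j$ is $\langle x,u_j\rangle$. The gate projects it onto $v_j$, and the second chain turns $v_j$ into $u_{j-1}$. So group $j$ acts as

$$x\mapsto\langle x,u_j\rangle\,u_{j-1}.$$

Since $\tan\phi_{j-1}\tan\phi_{j+1}=\tan^2\phi_j$, we have $\langle u_{j-1},u_{j+1}\rangle=c_{j-1}c_{j+1}/c_j^2$. The groups therefore map $e$ to

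$$c_{-m}\prod_{j=-m}^{m-1}\frac{c_{j-1}c_{j+1}}{c_j^2}\;u_{m-1}=\frac{c_{-m-1}\,c_m}{c_{m-1}}\,u_{m-1}.$$

Its $e'$ coefficient is

$$\rho\,c_{-m-1}\sin\phi_m\ \ge\ \frac{\rho}{1+\rho^{2m}}\ \ge\ \rho-\rho^{2m}.$$

The lossless vectors have norm at most 1. Each of the $2(2m+1)$ actual chains errs by at most $2/J$ on its lossless input, and all later factors are contractions. The final factor keeps only the $e'$ component. Hence

$$\sigma\ge\rho-\rho^{2m}-4(2m+1)/J .$$

Choose $m=\lceil\frac\kappa4\ln\frac2\delta\rceil$ and $J=\lceil8(2m+1)/\delta\rceil$. Since $\rho\le\exp(-2/\kappa)$, this gives $\sigma\ge\rho-\delta$. The list has $(2m+1)(2J+1)+1$ entries, as required. ∎

**Proof of Theorem 3.2.**

*Lower bound.* Take orthonormal vectors $g,e_0,\dots,e_T$ and $z_{t,j}$ for $1\le t\le T$, $|j|\le m$. Stage $t$ is the list of Lemma A.2 on $(e_{t-1},e_t,z_{t,\cdot})$, extended by zero, with $\Phi=H^{1/2}$. Concatenate stages $1,\dots,T$, and put zero modules in front to reach $L-1$ modules.

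With $\tau=\sigma^T$, set

$$r_0=\frac{\sqrt\tau\,g+e_0}{\sqrt{1+\tau}}.$$

By Lemma A.2(a), the layer-wise residual after these modules is a multiple of $g+\sqrt\tau\,e_T$. Let $\Phi_L$ be the projection onto that line. Then Assumption 3.1 holds.

In a reforward sweep, a module's first forward call adds nothing to $V_0$. Its other two calls replace $V_0$ by $V_0+H_kV_0$ and leave $\Phi_kV_k\subset V_0$. Define

$$S_t=\operatorname{span}\{e_s:s<t\}+\operatorname{span}\{z_{s,j}:s\le t\}.$$

We claim that $V_0\subset\operatorname{span}(g)+S_t$ after sweep $t$. Before that sweep, $V_0\subset\operatorname{span}(g,e_{t-1})+S_{t-1}$, by induction or by initialization. The stages before $t$ have their ranges in this space. By Lemma A.2(b), stage $t$ enlarges it by at most the vectors $z_{t,j}$. The later stages annihilate $\operatorname{span}(g)+S_t$. This proves the claim.

The first $L-1$ modules have ranges orthogonal to $g$, so $W\subset S_T+\operatorname{span}(g+\sqrt\tau\,e_T)$. The unit vector $(\sqrt\tau\,g-e_T)/\sqrt{1+\tau}$ is orthogonal to $W$, and its inner product with $r_0$ is $\tau/(1+\tau)$. Lemma A.1 now gives (3). Letting $\delta\to0$ gives the left side of (2).

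*Upper bound.* Apply $\Phi_k$ to (4) and restrict to an eigenspace of $H_k$ with eigenvalue $h$. Put $q=1-\eta h$. On this eigenspace, $\hat r_k=s(w)\hat r_{k-1}$, where

$$s(w)=1-\frac{1-q}{1-qw}\cdot\frac{1-\rho^2w^2}{1-\rho^2w}=\frac{(1-w)(q-\rho^2w)}{(1-\rho^2w)(1-qw)} .$$

If $h=0$, then $s\equiv1$. Otherwise $c=q/\rho\in[-1,1]$, and with $\zeta=\rho w$,

$$s=\frac{\rho-\zeta}{1-\rho\zeta}\cdot\frac{c-\zeta}{1-c\zeta}.$$

The second factor is constant when $c=\pm1$. So $s$ is analytic near the closed disc $|\zeta|\le1$, is bounded by 1 on it, and vanishes at $\zeta=\rho$.

The eigenspaces are orthogonal, so each module acts by a matrix of norm at most 1 on this disc. At $\zeta=\rho$, that matrix is $I-P_k$. Since $\hat r_0=r_0/(1-w)$, we get

$$\hat r_L(w)=\frac{F(\rho w)}{1-w},\qquad F(\zeta)=\sum_if_i\zeta^i,\qquad \|F\|\le1\text{ on the disc},\qquad F(\rho)=r_L^* .$$

Thus $r_L^{(t)}=\sum_{i\le t}\rho^if_i$. The averaging weights sum to $1-\rho^{2T}$, so the output has residual

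$$\bar r_L=\rho^{2T}r_0+\sum_{i<T}\big(1-\rho^{2(T-i)}\big)\rho^if_i .$$

It follows that

$$r_L^*-\bar r_L=\rho^T\sum_{i\ge0}\rho^{|i-T|}f_i-\rho^{2T}r_0 .$$

The sum is the average of $\zeta^{-T}F(\zeta)$ over the unit circle against the Poisson kernel of the point $\rho$. Its norm is therefore at most 1, and $\|\bar r_L-r_L^*\|\le\rho^T+\rho^{2T}$. ∎

## B Proof of Theorem 3.3

We use one published result. Below, $\mathsf T_d$ is the Chebyshev polynomial of degree $d$.

**Lemma B.1** (Buhrman et al., 1999; see de Wolf, 2008). *For $2^{-N}\le\varepsilon\le1/3$, the least degree of a real polynomial that is within $\varepsilon$ of $1-\mathrm{OR}$ at every point of $\{0,1\}^N$ is $\Theta(\sqrt{N\ln(1/\varepsilon)})$.*

**Lower bound.** Take a finite set $X\subset(\{0\}\cup[1/\kappa,1])^{L-1}\setminus\{0\}$ and a probability vector $\nu$ on it. Index the coordinates of the residual by $h\in X$, and set

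$$r_0(h)=\sqrt{\nu(h)},\qquad \Phi_k=\operatorname{diag}(\sqrt{h_k})\ \ (k<L),\qquad \Phi_L=0 .$$

Every $h\in X$ has a nonzero coordinate, so Assumption 3.1 holds.

A forward call in sweep $t$ uses only backward calls from earlier sweeps. By induction, throughout sweep $t$ every vector of $V_0$ has the form $p(h)r_0(h)$ with $\deg p\le t-1$. Hence every vector of $r_0+W$ has this form with $p(0)=1$ and $\deg p\le T$.

Over such polynomials, the minimax theorem gives

$$\max_\nu\min_p\sum_h\nu(h)p(h)^2=\min_p\max_{h\in X}p(h)^2 .$$

By Lemma A.1, if $\mathcal E^{\rm pl}\le\varepsilon$, then some such $p$ satisfies $|p|\le\varepsilon$ on $X$. We choose $X$ in two ways.

*Case $\ell\le(L-1)\ln2$.* Let $m=\lfloor\kappa\rfloor$ and $X=\{0,\frac1m,\dots,1\}^{L-1}\setminus\{0\}$. Substitute the average of $m$ separate bits for each $h_k$. The resulting polynomial approximates $1-\mathrm{OR}$ on $m(L-1)$ bits. Lemma B.1 gives $T=\Omega(\sqrt{\kappa L\ell})$.

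*Case $\ell>(L-1)\ln2$.* Let $X$ consist of the points $(h_1,0,\dots,0)$, where $h_1$ runs over the $T+1$ extremal points of $\mathsf T_T$ transported to $[1/\kappa,1]$. Lagrange interpolation at these points gives

$$1=p(0)\le\varepsilon\,\mathsf T_T(1/\rho)\le\varepsilon\Big(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)^T .$$

For $\kappa\ge2$, this implies $T\ge\sqrt\kappa\,\ell/7$.

In each case, the bound is $\Omega(\sqrt{\kappa\ell(L+\ell)})$.

**Upper bound.**

*Rounds.* Let $M=\lceil2\sqrt\kappa\rceil$ and

$$Q(h)=\frac{\mathsf T_M\big(\frac{\kappa+1-2\kappa h}{\kappa-1}\big)-1}{\mathsf T_M(1/\rho)-1}=\prod_{i=1}^M(1-h/h_i).$$

All roots $h_i$ lie in $[1/\kappa,1]$. Since $\mathsf T_M(1/\rho)\ge1+2M^2/(\kappa-1)\ge9$, we have $-\frac14\le Q\le0$ on that interval.

Start from zero weights. In round $t$, module $k$ stores the input $r_{k-1}^{(t)}$ from the round's first forward pass. It then takes $M$ gradient steps on its local loss with this stored input, using step sizes $1/h_i$. The round costs $M$ plain sweeps and gives

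$$r_k^{(t+1)}=r_{k-1}^{(t+1)}-r_{k-1}^{(t)}+Q(H_k)\,r_k^{(t)},\qquad r_k^{(0)}=r_0 .$$

Put $\zeta=1-w$. On the kernel of $H_k$, we have $\hat r_k=\hat r_{k-1}$. On any other eigenspace, with $a=-Q(h)\in[0,\frac14]$,

$$\hat r_k=\frac{\zeta}{1+a-a\zeta}\,\hat r_{k-1}.$$

This factor vanishes at $\zeta=0$. Its modulus is at most 1 for $|\zeta|\le1$ and at most 6 for $|\zeta|\le3$. Therefore $\hat r_L=\zeta^{-1}\sum_{j\ge0}f_j\zeta^j$, and the Parseval and Cauchy bounds give

$$f_0=r_L^*,\qquad\sum_j\|f_j\|^2\le1,\qquad\|f_j\|\le6^L3^{-j}. \tag{5}$$

*Combining the rounds.* Expanding $(1-w)^{j-1}$ in powers of $w$ gives

$$r_L^{(t)}=\sum_jb_t(j)f_j,\qquad b_t(x)=\prod_{i=1}^t(1-x/i).$$

Any polynomial $p$ of degree $D$ with $p(0)=1$ can be written as $\sum_{t\le D}\omega_tb_t$, with $\sum_t\omega_t=1$. After $D$ rounds, let each module output $\sum_t\omega_t\theta_k^{(t)}$. The resulting residual satisfies

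$$\bar r_L-r_L^*=\sum_{j\ge1}p(j)f_j. \tag{6}$$

*Choice of $p$.* Let $N=\lceil A(L+\ell)\rceil$, where $A$ is a large absolute constant. Apply Lemma B.1 with error $\varepsilon/5$, average over permutations of the bits, and normalize. This gives a univariate $p_1$ of degree $O(\sqrt{N\ell})$ with $p_1(0)=1$ and $|p_1(j)|\le\varepsilon/4$ for $j=1,\dots,N$.

With $d=\lceil\sqrt N\rceil$, put

$$p(x)=p_1(x)\cdot\frac{N\,\big(1-\mathsf T_d(1-2x/N)\big)}{2d^2x}.$$

Then $p(0)=1$, and $|p(j)|\le\varepsilon/(4j)$ for $j=1,\dots,N$. The degree is $D=O(\sqrt{N\ell})$, which is at most $N/10$ when $A$ is large.

By (5) and Cauchy–Schwarz, the terms of (6) with $j\le N$ contribute at most $\varepsilon/2$. Since $|p|\le1$ at $0,\dots,D$, Newton's forward difference formula gives

$$|p(j)|\le\sum_{i\le D}2^i\binom ji\le2^{D+j}.$$

The terms with $j>N$ therefore contribute at most

$$2^{D+1}6^L(2/3)^N\le2\cdot6^L(0.72)^N\le\varepsilon/2$$

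when $A$ is large. The total number of sweeps is $MD=O(\sqrt{\kappa\ell(L+\ell)})$. ∎

## C Proof of Proposition 3.4

**(a)** Put $q_1=1-\eta$ and $q_k=1-\eta(1+2\lambda)$ for $k\ge2$, so that $|q_k|<1$. The update is $\theta_k^{(t+1)}=q_k\theta_k^{(t)}-\eta r_{k-1}^{(t)}$. Hence

$$\hat r_L(w)=\frac1{1-w}\prod_{k=1}^L\Big(1-\frac{\eta w}{1-q_kw}\Big).$$

At $w=-\frac12$, the $k$-th factor is $1+\eta/(2+q_k)\ge1+\eta/3$. It follows that

$$\tfrac23(1+\eta/3)^L\le\hat r_L(-\tfrac12)\le2\sup_t|r_L^{(t)}|.$$

**(b)** On the kernel of $H_k$, the module acts as the identity. On any other eigenspace, it multiplies $\hat r_{k-1}$ by $q(1-w)/(1-qw)$, where $q=1-h\in[0,1-1/\kappa]$. For $|w|\le R=1+\frac1{2\kappa}$,

$$|1-qw|^2-q^2|1-w|^2=(1-q)(1+q-2q\operatorname{Re}w)>0 .$$

So $F(w)=(1-w)\hat r_L(w)=\sum_if_iw^i$ is analytic and has norm at most 1 on this disc, and $F(1)=r_L^*=0$.

After $T$ sweeps, the residual is $\sum_{i<T}f_i=-\sum_{i\ge T}f_i$. By Parseval and Cauchy–Schwarz, its norm is at most

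$$R^{-T}(1-R^{-2})^{-1/2}\le\sqrt{2\kappa+1}\,R^{-T}.\qquad∎$$

## D Others

**Where the assumptions are used.** The upper bounds control $\|r_L-r_L^*\|$ without assuming $r_L^*=0$. The lower bound of Theorem 3.2 uses gradient isolation only for the last module, so all earlier modules may share their information.

**Limitations.**

1. The lower bounds carry over to any class of networks that contains model (1) under the same access. The upper bounds are proved only for that model, with full batches and exact arithmetic. The intermediate iterates of Section 3.3 can be exponentially large.
2. The hard instances have large dimension. The results concern worst-case optimization, so they do not conflict with the finding of Yang et al. that reforwarding gave no clear gain in test accuracy.
3. With reforwarding, we determine the worst case over depth. The exact rate at intermediate depths remains open.
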